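# PROBABILITY-ONE HOMOTOPIES THAT REACH GLOBAL MINIMIZERS OF SOLVABLE LINEAR PROGRAMS WITH LINEAR COMPLEMENTARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The probability-one homotopy of Watson, Billups, Mitchell, and Easterling reaches a Kuhn–Tucker point of a linear program with linear complementarity constraints (LPCC) under a boundedness assumption, a rank assumption, and an assumption on the multipliers along the zero curve. A different homotopy map, which needs none of these, is constructed here. Its dimension is linear in that of the LPCC, and it contains a penalty parameter $\varepsilon$. With probability one, (1) its zero curve is bounded, has finite arc length, and converges to a single point. If $\varepsilon$ is below a threshold depending on the data and the starting point, then also (2) the limit is a *global* minimizer whenever one exists, degenerate or not; (3) otherwise the limit shows whether the LPCC is infeasible or unbounded; and (4) the curve consists of at most $9T^2/4$ arcs on which the search variables are monotone, where $T$ is the number of terminal nodes of a branching tree. For integer data the threshold is explicit and has polynomial bit length. Along the zero curve of a variant without $\varepsilon$, the primal variables converge almost surely to a global minimizer of every solvable LPCC, but the arc length is infinite. The number $T$ can be exponential, and no polynomial time bound is claimed.

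**Key words.** complementarity, global optimization, homotopy algorithm, linear program, mountain climbing problem, probability-one homotopy

**AMS subject classifications.** 65H20, 65K05, 90C26, 90C33

## 1. Introduction.

Linear programs with linear complementarity constraints (LPCCs) model bilevel linear programs, inverse quadratic programs, and other problems that contain equilibrium conditions. With $m$ complementary pairs, the feasible set is a union of $2^m$ polyhedra. Deciding whether it is empty is already NP-hard [5], and a global minimizer need not satisfy the Kuhn–Tucker conditions [17].

Algorithms for these problems fall into two groups. Local methods seek stationary points. They include pivoting [9], difference-of-convex penalty methods [15], sequences of smoothed problems [21], and the recent methods of Nurkanović and Leyffer [16] and Hu et al. [14] for Bouligand stationary points, which for an LPCC are the local minimizers. Global methods are combinatorial, and use branching [1, 24] or logical Benders decomposition [13].

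The probability-one homotopy of Watson, Billups, Mitchell, and Easterling [22] belongs to the first group. Their main result [22, Theorem 1] has three hypotheses:

- the polyhedron defined by the ordinary linear constraints is nonempty and bounded;
- the Jacobian matrix of a smooth reformulation of the complementarity constraints has rank $m$ throughout that polyhedron;
- one of two multiplier vectors stays bounded along the zero curve.

The conclusion is that, almost surely, the curve reaches a Kuhn–Tucker point of the reformulation. The second hypothesis excludes every degenerate feasible point, and the third concerns the curve rather than the data. The treatment of degeneracy is left open in [22].

This paper removes all three hypotheses and strengthens the conclusion to global optimality, by changing the homotopy map. Theorem 1 does so with a curve of finite length, provided a penalty parameter is small enough. It also recognizes infeasible and unbounded problems. Theorem 2 dispenses with the parameter for solvable problems, at the cost of infinite length.

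The construction rests on the mountain climbing problem of Homma [12] and Whittaker [23]; see also Goodman, Pach, and Yap [11]. Two climbers who start at opposite ends of a mountain range and keep equal altitudes can meet, and neither can pass a unique highest summit before they do. Here the range is a smooth function of one variable whose highest summit marks an optimal piece of the LPCC, and $1-\lambda$ is proportional to the distance between the climbers. The other ingredients are also known: branching on complementarity [1], piecewise linear exact penalties [15], the Chen–Harker–Kanzow–Smale smoothing function (see [3]), and the reduction of a global search to one variable [19].

Path following has been applied to global problems before, through networks of Newton trajectories [7], ensembles of perturbed points [8], and simplicial paths for integer feasibility [6]. Closest in spirit, Goldberg, Papadimitriou, and Savani [10] proved that finding the end of a homotopy path is PSPACE-complete. Thus some path, built from Boolean circuits, encodes the answer to any LPCC with rational data. The contribution here is an explicit $C^2$ probability-one map in the variables of the LPCC, valid for real data, whose curve converges to the minimizer itself and is controlled by a branching tree. No earlier homotopy for LPCCs with a guarantee of global optimality appears to be known. The result concerns what one zero curve can achieve, and does not improve on the running time of combinatorial global methods.

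Section 2 fixes the notation, section 3 constructs the map, and section 4 proves the convergence theorems. Section 5 contains two examples, and section 6 discusses limitations.

## 2. Notation.

Real $n$-space is written $E^n$, with $E=E^1$ and Euclidean norm $\|\cdot\|$. Vector inequalities, minima, and the positive part $s^+=\max\{s,0\}$ are taken componentwise.

### 2.1. Pieces of an LPCC.

Let $m\geqq1$, $x\in E^n$, $y\in E^m$, and $z=(x,y)$. For real data of compatible dimensions, with $f\in E^k$, the problem is

$$
\text{(LPCC)}\qquad
\begin{aligned}
\min\quad &F(z):=c^tx+d^ty\\
\text{subject to}\quad &Ax+By\geqq f,\\
&0\leqq y\perp w(z):=q+Nx+My\geqq0.
\end{aligned}
$$

A *solution* means a global minimizer. A feasible point is *nondegenerate* if $y+w(z)>0$.

Put $p=k+4m$ and $J_0=\{1,\dots,k+2m\}$. Let $g_j$, $j\in J_0$, be the components of $f-Ax-By$, $-y$, and $-w(z)$. For $i=1,\dots,m$ let

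$$g_{k+2m+i}(z)=y_i,\qquad g_{k+3m+i}(z)=w_i(z).$$

A *node* is a binary word $\sigma$ of length $|\sigma|\leqq m$, and its ancestors are its proper prefixes. Define

$$J(\sigma)=J_0\cup\{k+(2+\sigma_i)m+i\mid 1\leqq i\leqq|\sigma|\},\qquad G_\sigma(z)=\sum_{j\in J(\sigma)}g_j(z)^+ .$$

Let LP$(\sigma)$ be the problem of minimizing $F$ subject to $g_j\leqq0$ for $j\in J(\sigma)$, and let $v(\sigma)$ be its value. A node is called feasible, infeasible, or unbounded if LP$(\sigma)$ is.

A node of length $m$ is a *piece*. Pieces are identified with the integers $0,\dots,P$, where $P=2^m-1$, by reading $\sigma_1$ as the most significant binary digit. The feasible set of (LPCC) is the union of those of the pieces, so (LPCC) is infeasible, is unbounded, or has a solution. For every piece $\sigma$,

$$
\operatorname{viol}(z):=\|(f-Ax-By)^+\|_1+\|\min\{y,w(z)\}\|_1\leqq G_\sigma(z). \tag{2.1}
$$

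A node is *terminal* if all its ancestors are feasible and it is either infeasible or a piece. Every piece has exactly one terminal prefix. The number of terminal nodes is denoted by $T$, so $T\leqq2^m$.

If an upper bound $U$ on the optimal value is known, the inequality $F(z)\leqq U$ may be appended to $Ax+By\geqq f$. Then $T$ counts the terminal nodes of the branch-and-bound tree that branches in the order $1,\dots,m$ and discards the nodes that are infeasible or have value above $U$.

**Lemma 1.** *There is a constant $\Gamma\geqq1$ with the following properties.*

(a) *If a node $\sigma$ is infeasible, then $G_\sigma(z)\geqq1/\Gamma$ for all $z$.*

(b) *If $v(\sigma)$ is finite, then $|v(\sigma)|\leqq\Gamma$, and LP$(\sigma)$ has a solution of norm at most $\Gamma$ and Kuhn–Tucker multipliers in $[0,\Gamma]$.*

(c) *If $\sigma$ is unbounded, then LP$(\sigma)$ has a feasible point $z'$ and a recession direction $s$ with $\|z'\|\leqq\Gamma$, $F(z')\leqq\Gamma$, $\|s\|\leqq\Gamma$, and $F(s)=-1$.*

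(d) *Distinct finite values $v(\sigma)$ differ by at least $1/\Gamma$.*

*If the data are integers of absolute value at most $H$, where $H\geqq1$, one may take $\Gamma=(\bar nH)^{2\bar n}$ with $\bar n=n+m+1$.*

*Proof.* For an infeasible node, Farkas's lemma gives $\pi\geqq0$ with $\sum_{j\in J(\sigma)}\pi_jg_j\equiv1$. Hence $G_\sigma\geqq1/\max_j\pi_j$. The vectors in (b) and (c) exist by linear programming theory, and there are finitely many nodes. Thus $\Gamma$ exists.

For integer data, each of these vectors can be chosen as a basic solution of a linear system [18]. It is then given by Cramer's rule, with integer determinants of order at most $\bar n$. Its entries are therefore fractions with a common denominator, whose numerators and denominator are at most $\Delta=(\bar nH)^{\bar n}$ in absolute value. This gives (a)–(c), since $\bar nH\Delta\leqq\Delta^2$. Each finite $v(\sigma)$ has denominator at most $\Delta$, which gives (d). ∎

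### 2.2. Probability-one homotopy theory.

A $C^2$ map is *transversal to zero* if its Jacobian matrix has full row rank at each of its zeros.

**Parametrized Sard's Theorem** (see [4]). *Let $\mathcal U\subset E^i$ and $\mathcal W\subset E^{j+1}$ be open. If a $C^2$ map $R:\mathcal U\times\mathcal W\to E^j$ is transversal to zero, then so is $R(a,\cdot)$ for almost all $a\in\mathcal U$.*

The following facts about semialgebraic sets are also needed [2, 20]. Sets defined from polynomial inequalities by Boolean operations and quantifiers are semialgebraic, and so are their connected components. A semialgebraic subset of $E$ is a finite union of points and intervals. A bounded semialgebraic function on $(0,\delta)$ has a limit at $0$. A bounded semialgebraic set of dimension one is a finite union of points and arcs along which every coordinate is monotone, and so has finite length.

## 3. Probability-one homotopy map.

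Fix a starting point $z^0\in E^{n+m}$, which need not be feasible, and a number $0<\varepsilon<1$. Put

$$\eta=1/\varepsilon,\qquad \mu=\varepsilon^8,\qquad L=P+2,\qquad g_0(z)=F(z)+\eta .$$

For $\nu\geqq0$ let $\phi_\nu(s)=\frac12\big(s+\sqrt{s^2+4\nu^2}\big)$. Then $s^+\leqq\phi_\nu(s)\leqq s^++\nu$. For $\nu>0$ this function is analytic and convex, and

$$\phi_\nu'(s)=\phi_\nu(s)\big/\sqrt{s^2+4\nu^2}\in(0,1).$$

For weights $\omega\in[0,1]^{p+1}$ define

$$\Phi_\nu(z,\omega)=\sum_{j=0}^p\omega_j\phi_\nu(g_j(z))+\frac\nu2\|z-z^0\|^2 .$$

When $\nu>0$, the Hessian of $\Phi_\nu(\cdot,\omega)$ is at least $\nu I$. The minimizer is then unique and depends smoothly on $(\nu,\omega)$.

The weights will depend on a *height* $r$ and a *position* $\theta$. Let $S(s)=6s^5-15s^4+10s^3$ on $[0,1]$, with $S=0$ to the left and $S=1$ to the right. This function is $C^2$, and $S'>0$ on $(0,1)$. Given values $X(0),\dots,X(P)$, interpolate them by

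$$X(\theta)=X(\sigma)+S(\theta-\sigma)\big(X(\sigma+1)-X(\sigma)\big),\qquad \sigma\leqq\theta\leqq\sigma+1,$$

with $X$ constant on $(-\infty,0]$ and on $[P,\infty)$. The interpolant is $C^2$, and its first two derivatives vanish at the integers. Let $b(\theta)\in[0,1]^m$ interpolate the digit vectors of the pieces, and let $\tau(\theta)$ interpolate the numbers $\sigma/P$. Define $\omega(r,\theta)$ by

$$
\begin{aligned}
&\omega_0=\varepsilon^2S(r),&&\omega_j=S(r)\quad(j\in J_0),\\
&\omega_{k+2m+i}=S(r-i)\big(1-b_i(\theta)\big),\qquad&&\omega_{k+3m+i}=S(r-i)\,b_i(\theta)\quad(1\leqq i\leqq m).
\end{aligned}
$$

Increasing $r$ switches on the branching decisions encoded by $\theta$, one at a time.

The random parameter is $a=(a_1,a_2)\in(0,1)^2$. With $\alpha_i=2\varepsilon+\mu a_i$, define the $C^2$ function

$$
\alpha(\theta)=\begin{cases}
\alpha_1(1+\theta^3),&\theta\leqq0,\\
\alpha_1+(\alpha_2-\alpha_1)\tau(\theta),&0\leqq\theta\leqq P,\\
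\alpha_2\big(1-(\theta-P)^3\big),&\theta\geqq P.
\end{cases}
$$

It vanishes at $-1$ and $P+1$, is positive between these points, and is negative elsewhere. On $[0,P]$ it is monotone and satisfies $2\varepsilon<\alpha<2\varepsilon+\mu$.

The two climbers stand at $\theta_1=\theta$ and $\theta_2=\theta+\ell$. For $\xi=(z^1,z^2,r,\theta)$ let

$$
R(\ell,\xi)=\begin{bmatrix}
\nabla_z\Phi_\mu\big(z^1,\omega(r,\theta_1)\big)\\
\nabla_z\Phi_\mu\big(z^2,\omega(r,\theta_2)\big)\\
\Phi_\mu\big(z^1,\omega(r,\theta_1)\big)+\mu r-\alpha(\theta_1)\\
\Phi_\mu\big(z^2,\omega(r,\theta_2)\big)+\mu r-\alpha(\theta_2)
\end{bmatrix}.
$$

With $u\in E^{p+1}$, the homotopy map is

$$
\rho_a(\lambda,\xi,z,u)=\begin{bmatrix}
R\big((1-\lambda)L,\ \xi\big)\\[2pt]
\lambda\sum_{j=0}^p\omega_j(m+1,\theta)\,u_j\nabla g_j+(1-\lambda)(z-z^0)\\[2pt]
\Big(u_j\sqrt{g_j(z)^2+4(1-\lambda)^2}-\phi_{1-\lambda}(g_j(z))\Big)_{j=0}^{p}
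\end{bmatrix}.
$$

It has $3n+7m+k+3$ components and as many unknowns besides $\lambda$. It is semialgebraic, continuous for $0\leqq\lambda\leqq1$, and $C^2$ for $\lambda<1$. An evaluation takes polynomially many arithmetic operations, comparisons, and square roots. The following observations describe its zero set.

**(O1)** For a node $\sigma$, let $\omega^\sigma$ have entry $\varepsilon^2$ in position $0$, ones on $J(\sigma)$, and zeros elsewhere. Then

$$\Phi_0(z,\omega^\sigma)=\varepsilon^2g_0(z)^++G_\sigma(z).$$

Let $I(\sigma)$ be the smallest interval containing the pieces with prefix $\sigma$. These pieces are consecutive integers, so on $I(\sigma)$ the first $|\sigma|$ components of $b(\theta)$ agree with $\sigma$. Hence $\omega(r,\theta)$ is independent of $\theta\in I(\sigma)$ when $r\leqq|\sigma|+1$, and it equals $\omega^\sigma$ when $r=|\sigma|+1$.

**(O2)** Define the $C^2$ functions

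$$V(r,\theta)=\min_z\Phi_\mu\big(z,\omega(r,\theta)\big),\qquad D(r,\theta)=V(r,\theta)+\mu r-\alpha(\theta).$$

As a function of $r$, $V$ is nondecreasing, zero for $r\leqq0$, and constant for $r\geqq m+1$. Thus $D_r\geqq\mu$, and $D(r,\theta)=0$ has a unique solution $r=h(\theta)$. The function $h$ is the mountain range. It is $C^2$, it has the same sign as $\alpha$, and $h'=-D_\theta/D_r$. Since $V$ does not depend on $\theta$ for $\theta\leqq0$ or for $\theta\geqq P$, it follows that $h'>0$ on $(-\infty,0)$ and $h'<0$ on $(P,\infty)$.

**(O3)** The first two blocks of $R=0$ determine $z^1$ and $z^2$ as minimizers with positive definite Hessians. Eliminating them leaves $D(r,\theta_1)=D(r,\theta_2)=0$, that is,

$$r=h(\theta_1)=h(\theta_2).$$

The Jacobian matrix of the reduced system with respect to $(r,\theta,\ell)$ is

$$
\begin{pmatrix}D_r(r,\theta_1)&0\\0&D_r(r,\theta_2)\end{pmatrix}
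\begin{pmatrix}1&-h'(\theta_1)&0\\1&-h'(\theta_2)&-h'(\theta_2)\end{pmatrix}.
$$

So at a zero of $R$, the Jacobian matrix of $R$ has full rank if and only if $h'(\theta_1)$ and $h'(\theta_2)$ are not both zero. The square matrix $\nabla_\xi R$ is nonsingular if and only if $h'(\theta_1)\neq h'(\theta_2)$.

For $0\leqq\lambda<1$, the last two blocks of $\rho_a=0$ say that

$$
z=\operatorname{argmin}\Phi_{1-\lambda}\big(\cdot,\lambda\omega(m+1,\theta)\big),\qquad u_j=\phi_{1-\lambda}'(g_j(z)). \tag{3.1}
$$

Their Jacobian matrix with respect to $(z,u)$ is nonsingular, because eliminating $u$ leaves a positive definite Hessian. Hence the zero set of $\rho_a$ for $0\leqq\lambda<1$ is the graph of a $C^2$ function over

$$\mathcal Z=\{(\theta_1,\theta_2)\mid 0<\theta_2-\theta_1\leqq L,\ h(\theta_1)=h(\theta_2)\},$$

and the Jacobian matrix of $\rho_a$ has full rank exactly where that of $R$ does.

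**(O4)** The only solution of $h(\theta)=h(\theta+L)$ is $\theta=-1$. Indeed, suppose $\theta<-1$. Then $h(\theta)<0$ and $\theta+L<P+1$. Either $h(\theta+L)>0$, or both points lie in $(-\infty,-1]$, where $h$ is strictly increasing. The case $\theta>-1$ is symmetric.

So $R(L,\cdot)$ has the unique zero $\xi^0=(z^0,z^0,0,-1)$. It is nonsingular, because $h'(-1)>0>h'(P+1)$. The unique zero of $\rho_a$ at $\lambda=0$ is therefore given explicitly by $\xi=\xi^0$, $z=z^0$, and $u_j=\phi_1'(g_j(z^0))$, and it is also nonsingular.

**(O5)** As a function of $(a,\ell,\xi)$ with $\ell>0$, the map $R$ is transversal to zero. If $\theta_1$ or $\theta_2$ lies outside $[0,P]$, this follows from (O2) and (O3). Otherwise the Jacobian matrix of the reduced system with respect to $a$ is

$$-\mu\begin{pmatrix}1-\tau(\theta_1)&\tau(\theta_1)\\1-\tau(\theta_2)&\tau(\theta_2)\end{pmatrix},$$

which is nonsingular because $\tau$ is strictly increasing on $[0,P]$. By the parametrized Sard's theorem and (O3), almost every $a$ has the property

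$$
\text{no two distinct critical points of }h\text{ have the same height.} \tag{3.2}
$$

Such an $a$ is called *regular*. For regular $a$, the map $\rho_a$ is transversal to zero on $0\leqq\lambda<1$.

## 4. Convergence theorems.

In Lemmas 2–7, $a$ is regular, and $\gamma$ is the component of the zero set of $\rho_a$ in $0\leqq\lambda<1$ that contains the starting point in (O4).

**Lemma 2.** *The function $h$ is constant on no interval. It is quasi-convex on each interval $[\sigma,\sigma+1]\subset[0,P]$ with integer $\sigma$. It has a unique global maximizer $\sigma^*$, and $\sigma^*$ is a piece.*

*Proof.* The first assertion follows from (3.2).

On $[\sigma,\sigma+1]$, both $\omega(r,\theta)$ and $\alpha(\theta)$ are affine in $s=S(\theta-\sigma)$. As a minimum of affine functions, $V(r,\theta)$ is concave in $s$, and hence so is $D(r,\theta)$. Since $s$ increases with $\theta$, the set of $\theta\in[\sigma,\sigma+1]$ with $D(r,\theta)\geqq0$ is an interval. This is the set where $h(\theta)\leqq r$, so $h$ is quasi-convex there.

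By (O2), $h$ attains its maximum in $[0,P]$. By quasi-convexity it does so at an integer. A second maximizer would contradict (3.2). ∎

**Lemma 3.** *The set $\gamma$ is a $C^2$ curve homeomorphic to $[0,\infty)$, and it meets $\lambda=0$ only at its starting point. Along $\gamma$,*

$$-1\leqq\theta_1<\sigma^*<\theta_2\leqq P+1,$$

*and at its open end $\lambda\to1$ and $\theta_1,\theta_2\to\sigma^*$.*

*Proof.* By (O3)–(O5), $\mathcal Z$ is a $C^2$ manifold of dimension one whose only boundary point is $(-1,P+1)$. The component $\mathcal C$ containing this point is therefore homeomorphic to $[0,\infty)$, and $\gamma$ is a graph over $\mathcal C$.

At a point of $\mathcal Z$ neither coordinate can equal $\sigma^*$, since the other would then be a second maximizer of $h$. By connectedness, $\theta_1<\sigma^*<\theta_2$ on $\mathcal C$.

If $\theta_1<-1$, then $h(\theta_2)=h(\theta_1)<0$. This forces $\theta_2>P+1$, and so $\theta_2-\theta_1>L$, which is impossible. Thus $\theta_1\geqq-1$, and likewise $\theta_2\leqq P+1$.

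It follows that $\mathcal C\cap\{\theta_2-\theta_1\geqq\delta\}$ is compact for each $\delta>0$. The open end of $\mathcal C$ leaves every compact subset of $\mathcal C$, so $(1-\lambda)L=\theta_2-\theta_1\to0$. Both positions converge to $\sigma^*$, which lies between them. ∎

**Lemma 4.** *The curve $\gamma$ is bounded, has finite arc length, and converges to a zero $(1,\bar\xi,\bar z,\bar u)$ of $\rho_a$. The point $\bar z$ minimizes $\Phi_0(\cdot,\omega^{\sigma^*})$.*

*Proof.* The signs of $g_0,\dots,g_p$ divide $E^{n+m}$ into finitely many closed polyhedra. Choose one point from each minimal face of each of them, and let $K$ be the largest distance from $z^0$ to a chosen point. For any $\omega\in[0,1]^{p+1}$, the function $\Phi_0(\cdot,\omega)$ is affine and nonnegative on each polyhedron. It therefore attains its global minimum at a chosen point $z'$.

If $z$ minimizes $\Phi_\nu(\cdot,\omega)$ with $\nu>0$, then

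$$
\Phi_0(z',\omega)+\frac\nu2\|z-z^0\|^2\leqq\Phi_\nu(z,\omega)\leqq\Phi_\nu(z',\omega)\leqq\Phi_0(z',\omega)+(p+1)\nu+\frac\nu2K^2 .
$$

Hence $\|z-z^0\|^2\leqq K^2+2(p+1)$, uniformly in $\nu$ and $\omega$. This bounds $z^1$, $z^2$, and $z$ along $\gamma$. Lemma 3 bounds $\theta$ and $r=h(\theta)$, and (3.1) gives $0<u_j<1$.

Thus $\gamma$ is a bounded semialgebraic curve. It has finite length and so has a limit, which lies at $\lambda=1$ by Lemma 3 and is a zero of $\rho_a$ by continuity.

Finally, $\lambda\omega(m+1,\theta)\to\omega^{\sigma^*}$ along $\gamma$. By (3.1), for every fixed $z''$,

$$\Phi_{1-\lambda}\big(z,\lambda\omega(m+1,\theta)\big)\leqq\Phi_{1-\lambda}\big(z'',\lambda\omega(m+1,\theta)\big).$$

Passing to the limit proves the last assertion. ∎

The next lemma compares the piece selected by the curve with an arbitrary competitor.

**Lemma 5.** *Let $\varepsilon\leqq1/(10p)$. If $\hat z$ is feasible for* (LPCC)*, $F(\hat z)\leqq\eta/2$, and $\|\hat z-z^0\|\leqq\eta^2$, then*

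$$
\Phi_0(\bar z,\omega^{\sigma^*})\leqq\varepsilon^2g_0(\hat z)^++\varepsilon^4 . \tag{4.1}
$$

*Proof.* Let $\hat\sigma$ be a piece for which $\hat z$ is feasible. Evaluation at $\hat z$ gives

$$
V(m+1,\hat\sigma)\leqq\varepsilon^2g_0(\hat z)^++(p+1)\mu+\tfrac12\varepsilon^4 . \tag{4.2}
$$

Here $\varepsilon^2g_0(\hat z)^+\leqq3\varepsilon/2$. Also $\varepsilon\leqq1/40$ and $(p+m+2)\mu\leqq2p\mu\leqq\varepsilon^7$. Therefore

$$D(m+1,\hat\sigma)\leqq\tfrac32\varepsilon+\tfrac12\varepsilon^4+\varepsilon^7-2\varepsilon<0,$$

and so $h(\sigma^*)\geqq h(\hat\sigma)>m+1$.

Since $V$ is constant in $r$ for $r\geqq m+1$, the identity $\mu h(\sigma)=\alpha(\sigma)-V(m+1,\sigma)$ holds at both pieces. The variation of $\alpha$ on $[0,P]$ is less than $\mu$, so

$$V(m+1,\sigma^*)\leqq V(m+1,\hat\sigma)+\mu.$$

By Lemma 4 and the inequality $\Phi_0\leqq\Phi_\mu$, the left side is at least $\Phi_0(\bar z,\omega^{\sigma^*})$. Now (4.1) follows from (4.2) and $(p+2)\mu\leqq\varepsilon^7\leqq\varepsilon^4/2$. ∎

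With $\Gamma$ from Lemma 1, define the threshold

$$
\varepsilon_0=\frac1{10\,(\Gamma+p+\|z^0\|)} . \tag{4.3}
$$

**Lemma 6.** *Let $\varepsilon\leqq\varepsilon_0$, and let $\sigma$ be a node.*

(a) *If $\sigma$ is infeasible, then $\Phi_0(\cdot,\omega^\sigma)\geqq10\varepsilon$.*

(b) *If $v(\sigma)$ is finite, then the minimum of $\Phi_0(\cdot,\omega^\sigma)$ is $\varepsilon^2(v(\sigma)+\eta)\in[0.9\varepsilon,1.1\varepsilon]$, and the minimizers are exactly the solutions of LP$(\sigma)$.*

(c) *If $\sigma$ is unbounded, then the minimum is zero, and the minimizers are exactly the feasible points of LP$(\sigma)$ with $F\leqq-\eta$.*

*Proof.* Note that $\Gamma\leqq\eta/10$. Part (a) follows from Lemma 1(a), and (c) from the formula in (O1).

For (b), take multipliers $\pi$ as in Lemma 1(b). Then $F+\sum_{j\in J(\sigma)}\pi_jg_j\equiv v(\sigma)$, so $F\geqq v(\sigma)-\Gamma G_\sigma$. Hence

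$$
\Phi_0(z,\omega^\sigma)\geqq\varepsilon^2\big(v(\sigma)+\eta\big)+(1-\varepsilon^2\Gamma)\,G_\sigma(z). \tag{4.4}
$$

Since $|v(\sigma)|\leqq\eta/10$, the value $\varepsilon^2(v(\sigma)+\eta)$ lies in the stated range and is attained at each solution of LP$(\sigma)$. Since $\varepsilon^2\Gamma<1$, any minimizer has $G_\sigma=0$, and then $F=v(\sigma)$. ∎

**Lemma 7.** *If $\varepsilon\leqq\varepsilon_0$, then $\gamma$ is a union of at most $9T^2/4$ arcs, along each of which $r$, $\theta_1$, and $\theta_2$ are strictly monotone.*

*Proof.* The interval $[-1,P+1]$ consists of two outer unit intervals, the $T$ intervals $I(\sigma)$ of the terminal nodes, and $T-1$ unit gaps between consecutive intervals $I(\sigma)$. On the outer intervals $h$ is monotone by (O2). Each gap splits into at most two intervals of monotonicity, by quasi-convexity.

If a terminal node $\sigma$ is a piece, then $I(\sigma)$ is a point. Otherwise $\sigma$ is infeasible, and (O1) and Lemma 6(a) give

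$$D(|\sigma|+1,\theta)\geqq10\varepsilon-(2\varepsilon+\mu)>0,\qquad\theta\in I(\sigma).$$

So $h<|\sigma|+1$ on $I(\sigma)$. At such heights $V$ is independent of $\theta\in I(\sigma)$. Hence $h(\theta)$ is an increasing function of $\alpha(\theta)$ there, and $h$ is monotone on $I(\sigma)$.

Thus $[-1,P+1]$ splits into at most $2+T+2(T-1)=3T$ closed intervals on which $h$ is monotone. By Lemma 2 the monotonicity is strict, so $\sigma^*$ is a division point.

Pair an interval to the left of $\sigma^*$ with one to its right. There are at most $(3T/2)^2$ such pairs. In the corresponding rectangle, the solutions of $h(\theta_1)=h(\theta_2)$ are parametrized by the common height $r$, which ranges over an interval, and $\theta_1,\theta_2$ are strictly monotone in $r$. After removal of $(\sigma^*,\sigma^*)$, which can only be an endpoint, this solution set is connected. It therefore lies in $\mathcal C$ or is disjoint from it. By Lemma 3 these sets cover $\mathcal C$. ∎

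The main result can now be assembled.

**Theorem 1.** *Let* (LPCC) *have arbitrary real data, let $z^0\in E^{n+m}$, and let $0<\varepsilon<1$. For almost all $a\in(0,1)^2$ the following statements hold.*

(i) *A $C^2$ zero curve $\gamma$ of $\rho_a$ emanates from the unique zero at $\lambda=0$, and the Jacobian matrix of $\rho_a$ has full rank along it. The curve is bounded, has finite arc length, and converges to a single zero $(1,\bar\xi,\bar z,\bar u)$ of $\rho_a$. Its $\theta$ component converges to a piece $\sigma^*$.*

(ii) *If $\varepsilon\leqq1/(10p)$, and $\hat z$ is any feasible point with $|F(\hat z)|\leqq1/(2\varepsilon)$ and $\|\hat z-z^0\|\leqq\varepsilon^{-2}$, then*

$$\operatorname{viol}(\bar z)\leqq2\varepsilon,\qquad F(\bar z)\leqq F(\hat z)+\varepsilon^2 .$$

(iii) *If $\varepsilon\leqq\varepsilon_0$, then exactly one of the following occurs.*

- (LPCC) *is infeasible, and $\bar z$ is infeasible.*
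- (LPCC) *is unbounded, $\bar z$ is feasible, and $F(\bar z)\leqq-1/\varepsilon$.*
- *The point $\bar z$ is a global minimizer of* (LPCC)*, and $F(\bar z)>-1/\varepsilon$. The numbers $\bar u_j/\varepsilon^2$, $j\in J(\sigma^*)$, are Kuhn–Tucker multipliers of LP$(\sigma^*)$ at $\bar z$.*

(iv) *If $\varepsilon\leqq\varepsilon_0$, then $\gamma$ is a union of at most $9T^2/4$ arcs along which $r$, $\theta_1$, and $\theta_2$ are strictly monotone.*

*Proof.* Let $a$ be regular. Part (i) follows from (O4), (O5), and Lemmas 2–4, and part (iv) is Lemma 7.

In (ii), $g_0(\hat z)>0$, and (4.1) reads

$$\varepsilon^2g_0(\bar z)^++G_{\sigma^*}(\bar z)\leqq\varepsilon^2g_0(\hat z)+\varepsilon^4\leqq2\varepsilon .$$

Both terms on the left are nonnegative, so the two estimates follow, using (2.1).

For (iii), there is nothing to prove if (LPCC) is infeasible. Suppose it is unbounded. Then some piece is unbounded. With $z'$ and $s$ from Lemma 1(c), the point $\hat z=z'+(\Gamma+\eta)s$ is feasible, $F(\hat z)\leqq-\eta$, and

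$$\|\hat z-z^0\|\leqq\Gamma+(\Gamma+\eta)\Gamma+\|z^0\|\leqq\eta^2 .$$

Lemma 5 gives $\Phi_0(\bar z,\omega^{\sigma^*})\leqq\varepsilon^4$. This excludes cases (a) and (b) of Lemma 6 for $\sigma^*$. By case (c) and Lemma 4, $\bar z$ is feasible and $F(\bar z)\leqq-\eta$.

Suppose finally that (LPCC) has the finite optimal value $v^*$. Then no piece is unbounded. By Lemma 1(b), $|v^*|\leqq\Gamma$, and there is a solution $\hat z$ with $\|\hat z\|\leqq\Gamma$. Lemma 5 gives

$$\Phi_0(\bar z,\omega^{\sigma^*})\leqq\varepsilon^2(v^*+\eta)+\varepsilon^4<10\varepsilon .$$

By Lemmas 4 and 6, $\sigma^*$ is feasible, $\bar z$ solves LP$(\sigma^*)$, and

$$v^*\leqq v(\sigma^*)\leqq v^*+\varepsilon^2<v^*+1/\Gamma .$$

Lemma 1(d) now gives $v(\sigma^*)=v^*$. So $\bar z$ is a global minimizer, and $F(\bar z)\geqq-\Gamma>-\eta$.

At $\lambda=1$, the last two blocks of $\rho_a=0$ are

$$\varepsilon^2\bar u_0\nabla F+\sum_{j\in J(\sigma^*)}\bar u_j\nabla g_j=0,\qquad \bar u_j\,|g_j(\bar z)|=g_j(\bar z)^+ .$$

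Since $g_0(\bar z)>0$, it follows that $\bar u_0=1$. Moreover $\bar u\geqq0$, and $\bar u_j=0$ whenever $g_j(\bar z)<0$. These are the asserted Kuhn–Tucker conditions. ∎

For integer data and $z^0=0$, Lemma 1 and (4.3) give an admissible $\varepsilon$ of polynomial bit length, without any linear program being solved. Part (ii) does not involve $\Gamma$, and so applies to much larger values of $\varepsilon$.

Under the hypotheses of [22, Theorem 1], the feasible set of (LPCC) is nonempty and compact. Every feasible point is nondegenerate, because a degenerate index produces a zero row in the Jacobian matrix of the rank hypothesis. Hence, for $\varepsilon\leqq\varepsilon_0$, the point $\bar z$ is a nondegenerate global minimizer. By [22, Theorem C3] it is a Kuhn–Tucker point of the reformulation used there. So whenever the earlier theorem applies, the new curve also reaches such a point, and one with the least objective value.

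For real data a valid $\Gamma$ may be hard to find. It can be avoided by running two copies of $R$ alternately, with decreasing values of $\varepsilon$. One copy holds its result while the other repeats the search. A superscript $\varepsilon$ will indicate dependence on that parameter.

Let $a=(a_1,a_2,a_3)\in(0,1)^3$, $\ell_*=a_3/4$, $\varepsilon_j=2^{-j}$, and $t=\lambda/(1-\lambda)$. Five $C^2$ functions of $t$ are prescribed, with initial values

$$\varepsilon^{(0)}=\varepsilon^{(1)}=\tfrac12,\qquad\ell^{(0)}=\ell^{(1)}=L,\qquad\kappa=0.$$

Round $j\geqq1$ occupies $4(j-1)\leqq t\leqq4j$ and has four stages of unit length. Let $e\in\{0,1\}$ be the parity of $j$. In each stage one function moves to a target value with the profile $S$, while the others remain constant:

1. $\varepsilon^{(e)}$ moves to $\varepsilon_j$;
2. $\ell^{(e)}$ moves from $L$ to $\ell_*$;
3. $\kappa$ moves to $e$;
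4. $\ell^{(1-e)}$ moves to $L$ (in round 1 it is already there).

Define a $C^2$ rounding function by $\iota(\theta)=i+S\big(2(\theta-i)-\frac12\big)$ on $[i,i+1]$, for each integer $i$. Then $\iota(\theta)=i$ when $|\theta-i|\leqq\frac14$. Put

$$\vartheta=(1-\kappa)\,\iota(\theta^{(0)})+\kappa\,\iota(\theta^{(1)}),$$

where $\theta^{(e)}$ is the last component of $\xi^{(e)}$. With $\varepsilon=1-\lambda$ in the last block, let

$$
\tilde\rho_a\big(\lambda,\xi^{(0)},\xi^{(1)},z\big)=\begin{bmatrix}
R^{\varepsilon^{(0)}}\big(\ell^{(0)},\xi^{(0)}\big)\\
R^{\varepsilon^{(1)}}\big(\ell^{(1)},\xi^{(1)}\big)\\
\nabla_z\Phi^{\varepsilon}_{\varepsilon^8}\big(z,\lambda\,\omega^\varepsilon(m+1,\vartheta)\big)
\end{bmatrix}.
$$

This map is $C^2$ for $0\leqq\lambda<1$ and has $5(n+m)+4$ components. It does not involve $\Gamma$ or any other estimate of the data.

**Theorem 2.** *Let* (LPCC) *have real data and a solution, and let $z^0\in E^{n+m}$. For almost all $a\in(0,1)^3$, the map $\tilde\rho_a$ is transversal to zero and has a unique zero at $\lambda=0$. Along the zero curve emanating from that point, $\lambda\to1$ and $z$ converges to a global minimizer of* (LPCC).

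*Proof.* For almost all $(a_1,a_2)$, this pair is regular for every $\varepsilon_j$. For such a pair, Sard's theorem shows that almost every $\ell_*$ is a regular value of the coordinate $\ell$ on the zero set of every $R^{\varepsilon_j}$. Equivalently, $\nabla_\xi R^{\varepsilon_j}$ is nonsingular at all zeros with $\ell=\ell_*$. Fix such an $a$.

By (O4), $\xi^0$ is the unique zero of $R^\varepsilon(L,\cdot)$ for every $\varepsilon$, and it is nonsingular. Thus $(\xi^0,\xi^0,z^0)$ is the unique zero of $\tilde\rho_a$ at $\lambda=0$.

Consider any zero of $\tilde\rho_a$. The last block has a nonsingular Jacobian matrix with respect to $z$, and $z$ occurs in no other block. A copy with $\ell^{(e)}\in\{L,\ell_*\}$ has a nonsingular Jacobian matrix with respect to $\xi^{(e)}$. At most one copy has another value of $\ell^{(e)}$. For that copy, $\varepsilon^{(e)}$ is locally constant and equal to some $\varepsilon_j$, and $d\ell^{(e)}/d\lambda\neq0$. Its rows therefore have full rank in the columns of $(\lambda,\xi^{(e)})$. Block elimination shows that $\tilde\rho_a$ is transversal to zero.

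Let $\mathcal C_j$ be the arc of the zero curve of $R^{\varepsilon_j}$ from $(L,\xi^0)$ to its first point with $\ell=\ell_*$. This point exists by Lemma 3, and there $\iota(\theta)=\sigma^*(\varepsilon_j)$, the maximizer of $h^{\varepsilon_j}$. In round $j$, form a path of zeros of $\tilde\rho_a$ as follows.

- In stages 1 and 3, keep both copies fixed and increase $t$.
- In stage 2, let copy $e$ traverse $\mathcal C_j$, with $t$ determined by $\ell^{(e)}$.
- In stage 4, let copy $1-e$ traverse $\mathcal C_{j-1}$ backward, with $t$ determined by $\ell^{(1-e)}$. In round 1, only $t$ increases.

The last block determines $z$ throughout. The concatenation of these paths is a half-line, closed in $\lambda<1$, that starts at the boundary point of the zero manifold. It is therefore the whole component of that point, and $\lambda\to1$ along it.

For each piece $\sigma$, the set of $\varepsilon\in(0,1)$ for which $\sigma$ is the unique maximizer of $h^\varepsilon$ is semialgebraic. One of these finitely many sets contains infinitely many $\varepsilon_j$, and hence contains an interval $(0,\delta)$. So $\sigma^*(\varepsilon_j)$ equals a fixed piece $\sigma^*$ for all large $j$. By Theorem 1(iii), which holds for every regular pair, $v(\sigma^*)$ is the optimal value $v^*$.

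After round 1, a copy has positive weight in $\vartheta$ only while it rests at the end of its arc. Hence $\vartheta=\sigma^*$ in all late rounds. From then on, $z=z(\varepsilon)$ is the minimizer of $\Phi_\mu\big(\cdot,(1-\varepsilon)\omega^{\sigma^*}\big)$, where $\varepsilon=1-\lambda$ and $\mu=\varepsilon^8$. Comparison with a solution $z^*$ of LP$(\sigma^*)$ gives, for $\varepsilon\leqq\varepsilon_0$,

$$
(1-\varepsilon)\Big[\Phi_0(z,\omega^{\sigma^*})-\varepsilon^2(v^*+\eta)\Big]+\frac\mu2\|z-z^0\|^2\leqq(p+1)\mu+\frac\mu2\|z^*-z^0\|^2 .
$$

By (4.4), the bracket is at least $(1-\varepsilon^2\Gamma)G_{\sigma^*}(z)\geqq0$. It is also at least $\varepsilon^2(F(z)-v^*)$. Therefore $z(\varepsilon)$ is bounded, and

$$G_{\sigma^*}(z(\varepsilon))=O(\varepsilon^8),\qquad F(z(\varepsilon))\leqq v^*+O(\varepsilon^6).$$

The function $z(\varepsilon)$ is semialgebraic, so it has a limit as $\varepsilon\to0$. That limit is feasible and has objective value $v^*$. ∎

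In Theorem 2 the auxiliary variables return to $\xi^0$ infinitely often. They do not converge, and the curve has infinite length.

## 5. Examples.

The first example is a bounded version of one due to Scheel and Scholtes [17]:

$$
\begin{aligned}
\min\quad&x_1+y-x_2\\
\text{subject to}\quad&x_2\leqq4x_1,\quad x_2\leqq4y,\quad -1\leqq x_1,x_2,y\leqq1,\\
&0\leqq y\perp x_1\geqq0 .
\end{aligned}
$$

Every feasible point has $x_2\leqq0$, so the origin is the unique global minimizer. Both pieces contain the origin, so there is no other local minimizer. The origin is not strongly stationary, because $(x_1,x_2,y)=(1,4,1)$ is a feasible descent direction once orthogonality is dropped.

A zero at $\lambda=1$ of the map in [22] would give a strongly stationary point, and hence a local minimizer. That map therefore has no such zero. By contrast, for $\varepsilon\leqq\varepsilon_0$ and almost all $a$, the $z$ component of $\gamma$ converges to the origin, and the multipliers converge as well.

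The second example has no $x$ variables. With $\mathbf 1$ denoting the vector of ones, it is

$$\min\ \mathbf 1^ty\quad\text{subject to}\quad 0\leqq y\leqq\mathbf 1,\quad0\leqq y\perp\mathbf 1-y\geqq0 .$$

All $2^m$ points of $\{0,1\}^m$ are isolated nondegenerate feasible points, and hence Kuhn–Tucker points. Convergence to a Kuhn–Tucker point thus says nothing about the objective value, whereas Theorem 1(iii) gives $\bar z=0$.

Here $T=2^m$. If the cutoff $2\,\mathbf 1^ty\leqq1$ is appended, every node containing the digit 1 becomes infeasible. Then $T=m+1$, and for $\varepsilon$ below the threshold of the enlarged problem the curve has at most $9(m+1)^2/4$ monotone arcs.

## 6. Conclusions.

Global optimality in Theorem 1 is a property of the particular curve $\gamma$. The equation $\rho_a=0$ generally has other solutions at $\lambda=1$, so a numerical tracker that jumps between components loses the guarantee.

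The worst case must also be expensive. For integer data and $\varepsilon\leqq\varepsilon_0$, deciding whether $\bar z$ is feasible is NP-hard by Theorem 1(iii) and [5]. The bound $9T^2/4$ counts monotone arcs and is not a bound on the number of predictor–corrector steps. The threshold $\varepsilon_0$ is conservative and would generally require extended precision. No numerical experiments have been carried out.

Two questions remain open. One is whether the number of arcs can be made nearly linear in $T$. The other is whether a single map without a small parameter can give both global optimality and finite arc length for all real data.

In summary, a single zero curve of an explicit probability-one homotopy reaches a global minimizer of any solvable LPCC, with no rank, nondegeneracy, or boundedness assumption. The curve has finite length in the version with a sufficiently small penalty parameter, and infinite length in the version without one.
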